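# A Short Proof of the Greedy Guarantee for Very Low Rank Variable Subsets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A group of variables is easy to interpret when one factor accounts for most of it. Ordozgoiti, Pai and Kołczyńska gave a greedy algorithm to find such groups. Their main theorem says that if some $k$ columns of a column-normalized matrix have closeness-to-rank-one $\tau$, then the algorithm attains at least $2\tau-1$. Their proof relies on a column subset selection theorem obtained by volume sampling.

In this paper we prove the stronger bound $\tau^2$, for the same algorithm and under the same hypotheses. The proof consists of two lines of inequalities and uses only basic properties of matrix norms.

We also show that $\tau^2$ is the best guarantee for this algorithm that does not depend on $k$, and we give a direct proof of the accompanying hardness theorem.

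## CCS CONCEPTS

• **Theory of computation → Approximation algorithms analysis**.

## KEYWORDS

closeness-to-rank-one, greedy algorithms, variable selection, sparse PCA

## 1 INTRODUCTION

A data matrix that is far from rank one may still contain groups of nearly proportional columns. Such groups are valuable to an analyst, since each can be summarized by a single factor. Their quality can be measured by *closeness-to-rank-one* (CRO), the share of the squared Frobenius norm due to the top singular value.

Ordozgoiti, Pai and Kołczyńska [7] showed that finding the best group of $k$ columns is NP-hard, and proposed a greedy algorithm, Best-k. It groups each column with the $k-1$ columns most correlated with it, and returns the best of these groups. Their main theorem [7, Theorem 3] states that, for unit-norm columns, the output has CRO at least $2\tau-1$ whenever some $k$ columns have CRO $\tau$.

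The analysis is less elementary than the algorithm. It invokes a theorem of Deshpande et al. [3] to find one column that approximates the target group with small residual. It then compares residuals of projections, and converts the outcome back into a statement about CRO.

**Our approach.** We look at the Gram matrix of the target group. The greedy rule bounds the length of *every* column of this matrix in terms of the quality of the output. Summing over columns bounds its Frobenius norm, and hence its spectral norm. This is the entire proof. In particular, no representative column has to be found.

**Example 1.** The shorter argument also gives more. For $\tau=3/4$ the guarantee rises from $1/2$ to $9/16$. For $\tau=1/2$ the original bound is vacuous, whereas ours is $1/4$.

**Contribution.** The problems and the algorithm are those of [7]. We add the following.

- We give a short, self-contained proof of the approximation theorem, with $\tau^2$ in place of $2\tau-1$ (Theorem 2).
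- We show that no larger function of $\tau$ alone can replace $\tau^2$ (Proposition 1).
- We derive both hardness results of [7] from a single instance, without the column-removal lemma used there (Theorem 1).

The three proofs are independent of one another.

## 2 BACKGROUND AND RELATED WORK

The CRO measure is due to Kim and Choi [5]. The only earlier proof of the guarantee for Best-k that we know of is the original one [7]. It uses the case $r=1$ of the following theorem of Deshpande et al. [3]: every matrix has $r$ columns such that projecting onto their span gives squared Frobenius error at most $r+1$ times that of the best rank-$r$ approximation. We do not use this theorem.

For unit-norm columns, maximizing CRO amounts to sparse PCA on the Gram matrix, and the closest earlier argument comes from that literature. Chan, Papailiopoulos and Rubinstein [1] analyze essentially the same greedy rule, which keeps the $k$ entries of largest magnitude in each column of the Gram matrix. Their stated guarantee for this rule translates to $\tau/\sqrt{k}$. Along the way they show that some truncated column is long, by expanding an optimal sparse vector and applying Cauchy–Schwarz. Iakovidis and Pensia [4, proof of Lemma 2.1] bound the Rayleigh quotient of a truncated column from below, using Cauchy–Schwarz for a semidefinite form. These two intermediate steps can be combined to give $\tau^2$ as well, although we have not seen that consequence stated. Our proof is closely related to this combination, but needs neither the optimal vector, nor the normalized test vectors, nor the semidefinite form.

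Averaging the squared entries of a Gram matrix is a standard device. It gives the expected progress of one step of randomly pivoted Cholesky [2], and is related to the van der Corput principle that vectors correlated with a common direction are correlated with each other on average [8]. Our contribution is to observe that this device, applied directly, gives a complete and asymptotically sharp analysis of Best-k.

Our hardness proof follows the reductions from Clique of Magdon-Ismail [6] and Ordozgoiti et al. [7]. Both rest on the classical characterization of cliques by their top eigenvalue, whose short proof we include.

## 3 PROBLEM STATEMENT

### 3.1 Notation

Throughout, $A$ is a real $m\times n$ matrix with columns $a_1,\dots,a_n$, and $A_S$ consists of the columns indexed by $S$. We write $\|x\|$ for the Euclidean norm of a vector, and $\|M\|_2$ and $\|M\|_F$ for the spectral and Frobenius norms of a matrix. The largest eigenvalue of a symmetric matrix $M$ is $\lambda_1(M)$.

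### 3.2 Preliminaries

We begin with the quality measure.

**Definition 1.** *(CRO) [5] The closeness-to-rank-one of a nonzero matrix $M$ is*
$$\rho(M)=\|M\|_2^2\,/\,\|M\|_F^2 .$$

If $M$ has $k$ columns of unit norm, then $\|M\|_F^2=k$, and so $\|M\|_2^2=k\rho(M)$.

Our main proof uses only the following basic properties of matrix norms:
$$\|M^Tx\|\le\|M\|_2\|x\|,\qquad \|M^TM\|_2=\|M\|_2^2,\qquad \|M\|_2\le\|M\|_F .$$

### 3.3 Formulations

Two problems are posed in [7]. The first fixes the size of the subset, and the second fixes its quality.

**Problem 1.** *On input $A$ and a positive integer $k<n$, maximize $\rho(A_S)$ subject to $|S|=k$.*

**Problem 2.** *On input $A$ and $\tau\in(0,1]$, maximize $|S|$ subject to $\rho(A_S)\ge\tau$.*

One construction shows that both are intractable.

**Theorem 1.** *(cf. [7, Theorem 1]) Both problems are **NP**-hard, even for rational matrices with unit-norm columns.*

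*Proof.* Take a Clique instance with $n$ vertices, adjacency matrix $H$ and target size $2\le k<n$. Form the incidence matrix, with one row per edge and one column per vertex. Append rows containing a single 1 until every column has $n^2$ ones, and divide by $n$. The resulting rational matrix $A$ has at most $n^3$ rows, and $A^TA=I+H/n^2$.

Let $S$ be a set of $s\ge1$ vertices, and let $H_S$ be the adjacency matrix of the subgraph it induces. Every unit vector $x\in\mathbb R^S$ satisfies
$$x^TH_Sx\le\sum_{i\ne j}|x_i||x_j|=\Big(\sum_i|x_i|\Big)^2-1\le s-1 .$$
Equality throughout forces all $|x_i|$ to be equal, and then all pairs in $S$ to be adjacent. Conversely, for a clique the constant vector gives equality. Hence
$$\rho(A_S)=\frac{1+\lambda_1(H_S)/n^2}{s}\le f(s):=\frac1{n^2}+\frac{1-1/n^2}{s},$$
with equality exactly when $S$ is a clique.

Thus the optimum of Problem 1 is $f(k)$ if and only if there is a $k$-clique. For Problem 2, set $\tau=f(k)$. Since $f$ is strictly decreasing, no set of size greater than $k$ is feasible. The optimum is therefore $k$ if and only if there is a $k$-clique. □

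## 4 ALGORITHMS

In this section we prove the main result. Algorithm 1 restates the method of [7] for unit-norm columns. Ties may be broken arbitrarily.

> **Algorithm 1** Best-k [7]
>
> **Input:** matrix $A$ with unit-norm columns, subset size $k$
>
> 1. For each $i=1,\dots,n$, let $S_i$ consist of $i$ and the $k-1$ indices $j\ne i$ with the largest values of $(a_i^Ta_j)^2$.
> 2. Return a matrix $D$ of largest CRO among $A_{S_1},\dots,A_{S_n}$.

**Theorem 2.** *Let $A$ have unit-norm columns, and let $C$ be any $k$-column submatrix of $A$, with $\rho(C)=\tau$. Then the output $D$ of Algorithm 1 satisfies*
$$\rho(D)\ \ge\ \tau^2\ \ge\ 2\tau-1 .$$

*Proof.* For every column $a_i$ of $C$,
$$\|C^Ta_i\|^2\ \le\ \|A_{S_i}^Ta_i\|^2\ \le\ \|A_{S_i}\|_2^2\ \le\ k\rho(D). \tag{1}$$
The first inequality holds because $S_i$ maximizes $\sum_{j\in S}(a_i^Ta_j)^2$ over $k$-sets $S$ containing $i$. The second holds because $\|a_i\|=1$, and the third by the choice of $D$.

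The $k$ vectors $C^Ta_i$ are the columns of $C^TC$, so summing (1) gives
$$(k\tau)^2\ =\ \|C^TC\|_2^2\ \le\ \|C^TC\|_F^2\ \le\ k^2\rho(D). \tag{2}$$
Thus $\rho(D)\ge\tau^2=2\tau-1+(1-\tau)^2\ge 2\tau-1$. □

### 4.1 Sharpness of the guarantee.

One may ask whether a longer argument could give a better bound. The next result shows that any gain must vanish as $k$ grows. The construction uses the standard noise kernel on the hypercube to give each column $k-1$ close neighbours that are less correlated with one another.

**Proposition 1.** *Let $0<\tau<1$, and let $k>1/\tau$ be an integer. There is a matrix with unit-norm columns that has a $k$-column submatrix of CRO $\tau$, and on which the output $D$ of Algorithm 1 satisfies*
$$\rho(D)\le\tau^2+\frac{2(1-\tau^2)}{k}.$$

*Proof.* Put $\gamma=(k\tau-1)/(k-1)$, so that $0<\gamma<\tau$. Choose unit vectors $b_1,\dots,b_k$ whose Gram matrix is the positive definite matrix $G=(1-\gamma)I+\gamma\mathbf 1\mathbf 1^T$. Choose also unit vectors $p_0,p_1$ with $p_0^Tp_1=\tau$. The columns of our matrix are the Kronecker products
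$$a_{x,\ell}=p_{x_1}\otimes\dots\otimes p_{x_{k-1}}\otimes b_\ell,\qquad x\in\{0,1\}^{k-1},\quad 1\le\ell\le k .$$
With $d$ denoting Hamming distance, their inner products are
$$a_{x,\ell}^Ta_{y,\ell'}=\tau^{d(x,y)}G_{\ell\ell'} .$$
The $k$ columns with a fixed $x$ have Gram matrix $G$. Since $\lambda_1(G)=1+(k-1)\gamma=k\tau$, their CRO is $\tau$.

Now fix any column $a_{x,\ell}$. It has inner product $\tau$ with the $k-1$ columns $a_{y,\ell}$ for which $d(x,y)=1$. Its inner products with all remaining columns lie in $(0,\tau)$, so the algorithm groups it with exactly these neighbours. Any two of the neighbours have inner product $\tau^2$. Every candidate group therefore has Gram matrix
$$ww^T+(1-\tau^2)\operatorname{diag}(0,1,\dots,1),\qquad w=(1,\tau,\dots,\tau)^T .$$
Its spectral norm is at most $\|w\|^2+1-\tau^2=k\tau^2+2(1-\tau^2)$. Dividing by $k$ gives the claim. □

## 5 CONCLUSIONS AND FUTURE WORK

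We have shown that the guarantee for Best-k follows from comparing the spectral and Frobenius norms of one Gram matrix. The argument needs no result on column subset selection, and improves $2\tau-1$ to $\tau^2$, which is optimal for this algorithm among bounds independent of $k$. It would be interesting to determine the exact worst case for each fixed $k$, and the smallest number of columns needed to approach it.
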